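# Data-Stitching for Hierarchical Diagnoses: An Exact Threshold for Auditing Severity Upcoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-stitching measures the upcoding of a binary diagnosis by combining an agent that only over-reports, an agent that only under-reports, and a downstream anchor. Many paid diagnoses, however, are levels of a severity hierarchy. We determine how far stitching extends to $K$ ordered levels within one covariate stratum. We assume that the anchor's distribution depends only on the true level. The two agents move a diagnosis by at most $r$ and $s$ levels, and the odds that a report of any given level is false are at most $\alpha$ and $\beta$. Let $r_\circ\le r$ and $s_\circ\le s$ be the largest odd integers within these reaches, and put $\Lambda=\max\{\alpha\beta^{r_\circ},\alpha^{s_\circ}\beta\}$.

If $\Lambda<1$, all misreporting rates are identified whenever every $\min\{K,r+s+1\}$ consecutive levels have linearly independent anchor distributions. If $\Lambda\ge1$, this guarantee needs all $K$ levels. Neither number can be lowered.

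The same threshold governs estimation. For $K\ge r+s+1$ and full-rank anchors with a small fixed lower bound on their singular values, the worst-case sample size per level for a small fixed error does not grow with $K$ when $\Lambda<1$. When $\Lambda\ge1$, it is $\max\{\alpha,\beta\}^{2K}$ up to polynomial factors.

## 1. Introduction

Risk-adjusted payments reward insurers for making their beneficiaries look sicker, and auditors rarely see the true diagnoses. Zapzalka et al. (2026) address this problem in Medicare Advantage (MA) with the Stitched Causal Misreporting Estimator (SCaMEr). If MA never downcodes, its negative reports are correct. If Traditional Medicare (TM) never upcodes, its positive reports are correct. These two clean groups reveal how a diagnosis affects an *anchor*, such as a prescription, and the misreporting rate follows.

This argument uses the fact that a binary diagnosis has only a bottom and a top. Many Hierarchical Condition Categories are instead mutually exclusive grades of one disease. Dementia, for example, is paid as mild, moderate or severe (Enache and Rose, 2026). At a middle level, an MA report may be inflated and a TM report may be deflated, so there is no clean group to stitch.

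Full-rank methods for misclassification would handle this by using a variable that linearly separates all $K$ levels. We ask whether opposing incentives make a coarser anchor sufficient, and at what point every method must fail.

Under the assumptions of Section 3, our contributions are as follows. **(1)** We find exactly how rich an anchor must be to guarantee identification, for every hierarchy length, reach and bound on the misreporting odds. **(2)** We give a stitching procedure that attains this limit, with a rank condition on the observed distributions that certifies it. **(3)** We determine the minimax error under sampling noise and bounded hidden confounding, up to constants below the threshold and up to a factor of order $K^2$ at or above it.

### Generalizable Insights about Machine Learning in the Context of Healthcare

Suppose that, for both agents, fewer than half of the reports at each level are false. Then the anchor information an audit needs depends on how far a record can be moved, and does not grow with the length of the scale. For one-step misreporting, two suitable binary anchors suffice at any length. One binary anchor is already insufficient for three levels.

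## 2. Related Work

**Misreporting Detection.** Chang et al. (2024) rank agents by their tendency to game. Zapzalka et al. (2025) identify binary misreporting rates from a clean reference population, and Zapzalka et al. (2026) replace that reference with data-stitching. Enache and Rose (2026) study possible severity upcoding by comparing coding times in MA and TM. Our target is the probability that a reported severity is false.

**Misclassification and Mixtures.** General identification arguments for a misclassified variable invert an operator on the whole latent space (Hu, 2008; Carroll et al., 2010). With $K$ categories, they need an outcome or instrument of rank $K$. Katz-Samuels et al. (2019) recover mixtures whose mixing matrix has a known zero pattern, as ours does. They assume joint irreducibility, which implies that all $K$ components are linearly independent. Our result allows the rank to stay fixed as $K$ grows, and shows exactly when such a guarantee is possible.

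**Algebraic Tools.** Our stitching equation is a position-dependent form of the cross-relation in blind channel identification. There, common zeros of two filters obstruct recovery (Xu et al., 1995), and our hard instances borrow this idea. The same operator equation, with the same count of unknowns and equations, appears in the refactorization of difference operators by Izosimov (2018). Nonsingularity criteria based on cycle products and cycle signs are classical (Brualdi, 1982; Bassett et al., 1968). To our knowledge, the threshold, the exact anchor requirement and the minimax bounds are new.

## 3. Preliminaries

### 3.1. Setup

We work within one covariate stratum. The true severity $X^*$ and the report $X$ lie in $[K]=\{1,\dots,K\}$, where $K\ge2$. The anchor $Y$ takes $d$ values, and may be a vector of several binary anchors. Agent $\overline a$ upcodes, agent $\underline a$ downcodes, and both report every level with positive probability. Define

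$$A_{jk}=P_{\overline a}(X^*=k\mid X=j),\qquad B_{jk}=P_{\underline a}(X^*=k\mid X=j).$$

**Definition 1 (Misreporting Rate)** $MR_j=P_{\overline a}(X^*\ne j\mid X=j)=1-A_{jj}$.

We write $M_j$ for row $j$ of a matrix $M$, $e_k$ for a unit row or column vector, and $\|\cdot\|$ for the Euclidean or operator norm. Intervals and sums over levels are truncated to $[K]$.

### 3.2. Assumptions

Fix known integers $1\le r,s\le K-1$ and known constants $\alpha,\beta>0$.

**Assumption 1 (Directional Misreporting with Limited Reach)** *Under $\overline a$, $0\le X-X^*\le r$. Under $\underline a$, $0\le X^*-X\le s$.*

Thus $A_j$ is supported on $[j-r,j]$ and $B_j$ on $[j,j+s]$. Taking $r=s=K-1$ restricts only the direction.

**Assumption 2 (Stable Anchor)** *For both agents, the law of $Y$ given $X^*=k$ and $X=j$ is the same probability vector $F_k$, whatever $j$ is.*

**Assumption 3 (Bounded Odds)** *For all $j$, $1-A_{jj}\le\alpha A_{jj}$ and $1-B_{jj}\le\beta B_{jj}$.*

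A pair $(A,B)$ is *admissible* if it satisfies Assumptions 1 and 3. A *model* is an admissible pair together with a row-stochastic $K\times d$ matrix $F$. The observed laws of $Y$ given $X=j$ are the rows of

$$U=AF\quad\text{for }\overline a,\qquad D=BF\quad\text{for }\underline a .$$

True prevalences may differ arbitrarily between the agents. Every model is therefore compatible with all positive report frequencies, and only $(U,D)$ is informative. A quantity is *identified* at a model if all models with the same $(U,D)$ give it the same value.

**Definition 2 (Richness)** *A model is $w$-rich if every $w$ consecutive rows of $F$ are linearly independent.*

This requires $d\ge w$, and $d=w$ is attainable for every $K\ge w$. For example, take $F_k=\mathrm{Binomial}(w-1,k/(K+1))$. After rescaling rows and columns, any $w$ rows form a Vandermonde matrix.

### 3.3. Prior Work: Zapzalka et al. (2026)

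For $K=2$, we have $U_1=F_1$ and $D_2=F_2$, so

$$D_2-U_2=MR_2\,(D_2-U_1).$$

This is the SCaMEr formula within a stratum. It identifies $MR_2$ whenever the model is 2-rich. For larger $K$, only $F_1$ and $F_K$ are observed directly.

## 4. Methods

Let $r_\circ$ and $s_\circ$ be the largest odd integers not exceeding $r$ and $s$. Define

$$\Lambda=\max\{\alpha\beta^{r_\circ},\ \alpha^{s_\circ}\beta\},\qquad \gamma=\max\{\alpha,\beta\}.$$

**Theorem 1 (Exact anchor requirement)** *Let Assumptions 1–3 hold, and put*

$$w^*=\begin{cases}\min\{K,\ r+s+1\}&\text{if }\Lambda<1,\\ K&\text{if }\Lambda\ge1.\end{cases}$$

*At every $w^*$-rich model, $(A,B,F)$ is identified. There are two $(w^*-1)$-rich models with the same $(U,D)$ and different misreporting rates.*

All proofs are in Appendix A. If both bounds on the misreporting probabilities are below one half, then $\Lambda<1$ for every reach. The theorem also allows one agent to be wrong most of the time, provided the other is accurate enough.

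### 4.1. Local Stitching

Consider the window $W_j=[j-r,j+s]$. The observed laws

$$D_{j-r},\dots,D_j,\quad U_{j+1},\dots,U_{j+s}\tag{1}$$

are $|W_j|$ mixtures of the $|W_j|$ true laws in this window. The law $U_j$ is one more such mixture. This suggests three steps.

1. For each $j$, express $U_j$ as a linear combination of the laws in (1). Collect these relations as $PU=QD$, where $P$ is upper triangular with unit diagonal and $Q$ is lower triangular.
2. For each $k$, find a nonzero solution of $Pa=Qb$ with $a$ supported on $[k,k+r]$ and $b$ on $[k-s,k]$.
3. Use these vectors as the $k$th columns of $A$ and $B$. Rescale each pair of columns so that the rows sum to one.

**Proposition 1 (Rank check)** *If the laws in (1) are linearly independent for every $j$, then $(A,B,F)$ is identified and the three steps recover $(A,B)$. This holds for every value of $\Lambda$.*

When $\Lambda<1$, every $w^*$-rich model passes this check. The proof reduces the determinant of the local mixing matrix to products over cycles of upcoding and downcoding moves. Only even cycles can make it vanish, which is why $\Lambda$ involves the odd integers $r_\circ$ and $s_\circ$.

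### 4.2. Identification Limits

Below the threshold, richness is also necessary at individual models. Call a model *interior* if $F$ is positive, all entries of $A$ and $B$ allowed by Assumption 1 are positive, and Assumption 3 holds strictly.

**Proposition 2 (Necessity at every interior model)** *Let $\Lambda<1$. At an interior model, $A$ is identified if and only if the model is $\min\{K,r+s+1\}$-rich.*

In this regime, a single binary anchor therefore never identifies $A$ at an interior model with three or more levels.

### 4.3. Sensitivity Analysis and Sample Size

An anchor of rank $K$ restores identification when $\Lambda\ge1$. We next measure how stable that identification is.

The auditor observes $n$ independent anchors for each agent and each reported level. To allow hidden confounding, we relax Assumption 2 to

$$\Gamma^{-1}F_{ky}\le P_a(Y=y\mid X^*=k,X=j)\le\Gamma F_{ky},\qquad 1\le\Gamma\le2.\tag{2}$$

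Setting $\Gamma=1$ recovers Assumption 2. This sensitivity model bounds ratios of anchor probabilities, whereas the one used with SCaMEr bounds treatment odds.

Fix $d\ge K$ and define the minimax error

$$\mathcal R=\max_j\ \inf_{\widehat{MR}_j}\ \sup\ \mathbb E\,\bigl|\widehat{MR}_j-MR_j\bigr|.$$

The supremum is over all models whose $F$ has smallest singular value at least $\sigma$, and all anchor laws satisfying (2).

**Theorem 2 (Minimax error)** *There are constants $c,C,\sigma_0>0$, depending only on $r,s,\alpha,\beta$, with the following property. Let $K\ge r+s+1$, $0<\sigma\le\sigma_0$ and $\xi=n^{-1/2}+(\Gamma-1)$.*

*(a) If $\Lambda<1$, then*
$$c\min\{1,\xi/\sigma\}\le\mathcal R\le C\min\{1,\xi/\sigma\}.$$
*The upper bound needs the singular value condition only for blocks of $r+s+1$ consecutive rows. In that form it also holds when $d<K$.*

*(b) If $\Lambda\ge1$, then*
$$c\min\{1,\gamma^K\xi/\sigma\}\le\mathcal R\le C\min\{1,K^2\gamma^K\xi/\sigma\}.$$

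Take $\Gamma=1$, a fixed $\sigma\le\sigma_0$ and a small fixed target error. As $\Lambda$ reaches one, the exponential growth rate in $K$ of the required sample size changes from $0$ to $2\log\gamma$. In regime (b), confounding with $\Gamma-1=\sigma\gamma^{-K}$ already forces a constant worst-case error at every sample size.

## 5. Worked Examples

**One binary anchor.** Let $K=3$ and $r=s=1$. Suppose the prescription rates by reported level are $(0.1,0.4,0.9)$ in MA and $(0.1,0.6,0.9)$ in TM. In one explanation, the true middle rate is $0.4$, MA is honest, and 40% of TM's middle reports are downcoded. In another, the true middle rate is $0.6$, TM is honest, and $MR_2=0.4$.

**Failure at the threshold.** Let $K=4$, $r=s=1$ and $\alpha=\beta=1$. Describe a three-valued anchor by its first two probabilities.

| | $F_1$ | $F_2$ | $F_3$ | $F_4$ | $A_{21}$ | $B_{34}$ |
|---|---|---|---|---|---|---|
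| Model 1 | (.1, .1) | (.3, .1) | (.2, .4) | (.4, .4) | 0 | 0 |
| Model 2 | (.1, .1) | (.4, .1) | (.1, .4) | (.4, .4) | 1/3 | 1/3 |

In both models, $A_{32}=B_{23}=1/2$ and all other off-diagonal entries are zero. Both are 3-rich and give the same $(U,D)$, but $MR_2$ is $0$ in one and $1/3$ in the other. By Theorem 1, no such pair exists when $\alpha\beta<1$.

**The effect of reach.** Suppose TM downcodes by one level, and up to 60% of its reports at a level may be false. Then $s=1$ and $\beta=3/2$.

| Upcoding reach $r$ | 1 or 2 | 3 or 4 | 5 or 6 |
|---|---|---|---|
| Critical bound on the rates $MR_j$ | $2/5$ | $8/35$ | $32/275$ |

Below the critical bound, the sample size per level in Theorem 2 does not grow with $K$. At or above it, the sample size grows like $(9/4)^K$, up to polynomial factors.

## 6. Discussion

Data-stitching does not need a clean group at every level. Opposing reporting biases create local linear relations among the contaminated groups. Below the threshold and with a locally rich anchor, these relations determine the misreporting rates stably. At or above the threshold, both agents' reports can conceal the same alternating change in the anchor laws, and only the ends of the hierarchy can expose it.

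**Limitations** The lower bounds for $\Lambda\ge1$ are worst-case statements, and a particular population may still pass the rank check. Payment hierarchies are short, so the anchor requirement is likely to matter more in practice than the exponential rate. Our lower bounds concern one stratum and two agents; restrictions across strata or additional agents may supply more information. The reaches are assumed known, and the constants in Theorem 2 are not explicit. The factor $K^2$ in part (b) leaves the dependence on $K$ unresolved at $\alpha=\beta=1$. We have not evaluated the procedure on claims data.

## Appendix A. Proofs for Theoretical Results

Put $m=r+s$. Let $S_j$ be the $W_j\times W_j$ matrix whose row $i$ is $B_i$ for $i\le j$ and $A_i$ for $i>j$. These rows, and also $A_j$, are supported on $W_j$. Hence $S_j\mathbf 1=\mathbf 1$, and the laws in (1) are the rows of $S_jF_{W_j}$.

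### A.1. Proof for Lemma 1

**Lemma 1** *If $\Lambda<1$ and $(A,B)$ is admissible, then every $S_j$ is invertible.*

**Proof** First, $\alpha\beta<1$. Otherwise one of the two constants, say $\beta$, is at least one, and then $\alpha\beta^{r_\circ}\ge\alpha\beta\ge1$.

Divide each row of $S_j$ by its diagonal entry to obtain $I+N$. For $i\le j$, row $i$ of $N$ lies in the convex hull of $0$ and the vectors $\beta e_l$ with $i<l\le i+s$. For $i>j$, it lies in the convex hull of $0$ and the vectors $\alpha e_l$ with $i-r\le l<i$. The determinant is affine in each row. It therefore suffices to show $\det(I+N)>0$ when every row is one of these vertices.

In that case $N$ is the weighted adjacency matrix of a loopless digraph with out-degrees at most one. Its cycles are disjoint, so the permutation expansion gives

$$\det(I+N)=\prod_{\text{cycles }Z}\bigl(1-(-1)^{|Z|}\omega(Z)\bigr),$$

where $\omega(Z)$ is the product of the arc weights. Odd cycles contribute positive factors.

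Consider an even cycle with $x$ vertices above $j$ and $y$ vertices at or below $j$. Its weight is $\alpha^x\beta^y$. It must move in both directions, so $x,y\ge1$. Since it lies in $W_j$, we have $x\le s$. Its lowest vertex is entered from a vertex above $j$ and is therefore at least $j+1-r$. Hence $y\le r$.

Suppose $x\le y$. The integer $y-x+1$ is odd and at most $r$, so it is at most $r_\circ$. Thus

$$\alpha^x\beta^y=(\alpha\beta)^{x-1}\,\alpha\beta^{y-x+1}\le\max\{\alpha\beta,\alpha\beta^{r_\circ}\}<1.$$

The case $y\le x$ is symmetric. Every factor is therefore positive. ■

### A.2. Proof for Proposition 1

**Lemma 2** *Suppose every $S_j$ is invertible.*

*(i) There is a unique pair $(P,Q)$ with $PA=QB$ such that, for all $j$, $P_{jj}=1$, $P_j$ is supported on $[j,j+s]$, and $Q_j$ is supported on $[j-r,j]$. Both matrices are invertible.*

*(ii) Define $H_k(a,b)=Pa-Qb$ for $a$ supported on $[k,k+r]$ and $b$ supported on $[k-s,k]$. Then $H_k$ maps onto the vectors supported on $[k-s,k+r]$, and its kernel is spanned by $(Ae_k,Be_k)$.*

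**Proof** Row $j$ of $PA=QB$ expands $A_j$ in the rows of $S_j$, which gives existence and uniqueness. The matrix $P$ is unit triangular and $Q=PAB^{-1}$, so both are invertible.

The band structure shows that $H_k$ maps into the stated space. If $Pa=Qb$, multiplying by $(PA)^{-1}=(QB)^{-1}$ gives $A^{-1}a=B^{-1}b$. By triangularity, the left side vanishes at indices below $k$ and the right side at indices above $k$. Both are therefore the same multiple of $e_k$. So the kernel is the stated line. The dimension of the domain exceeds that of the target by one, so $H_k$ is onto. ■

**Proof of Proposition 1** Since $S_jF_{W_j}$ has independent rows, $S_j$ is invertible. Step 1 has a unique solution, which must be the pair $(P,Q)$ of Lemma 2.

Let $(A',B',F')$ give the same $(U,D)$. Then $S'_jF'_{W_j}=S_jF_{W_j}$, so $F'_{W_j}$ has independent rows. Row $j$ of $PA'-QB'$ is supported on $W_j$, and

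$$(PA'-QB')F'=PU-QD=0.$$

Hence $PA'=QB'$. Lemma 2(ii) gives $A'=A\operatorname{diag}(\lambda)$ and $B'=B\operatorname{diag}(\lambda)$ for some vector $\lambda$. Taking row sums, $A\lambda=\mathbf 1=A\mathbf 1$, so $\lambda=\mathbf 1$. The same argument justifies Steps 2 and 3. Finally, $F'=A^{-1}U=F$. ■

### A.3. Proof for Proposition 2

The next lemma turns a local linear dependence into a curve of indistinguishable models.

**Lemma 3** *Let $\Lambda<1$ and let $(A,B,F)$ be interior. Suppose $z^\top F=0$, with $z$ supported on $W_j$. Put $g=(PA)^{-1}e_j$. There is a smooth curve of models $(A^t,B^t,F^t)$ through $(A,B,F)$ along which $(U,D)$ is constant. At $t=0$ its derivative satisfies $\dot A=AL$, where $L$ is lower triangular and*

$$L_{kl}=-g_kz_l\quad(l<k),\qquad L_{kk}=g_k\sum_{l<k}z_l .$$

**Proof** By Lemma 1, we can write $z^\top=p^\top A-q^\top B$ with $p$ supported on $[j+1,j+s]$ and $q$ on $[j-r,j]$. Set

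$$P^t=P+te_jp^\top,\qquad Q^t=Q+te_jq^\top .$$

These have the same bands as $P$ and $Q$, and $P^t$ is unit triangular. Since $z^\top F=0$, we have $P^tU=Q^tD$. Taking row sums gives $P^t\mathbf 1=Q^t\mathbf 1$.

For small $t$, the maps $H_k$ built from $(P^t,Q^t)$ remain onto. Their kernels are therefore spanned by smooth vectors that start at $(Ae_k,Be_k)$. Use these as columns of matrices $\tilde A^t$ and $\tilde B^t$. Multiply both on the right by $\operatorname{diag}((\tilde B^t)^{-1}\mathbf 1)$ to obtain $A^t$ and $B^t$.

These matrices have the required bands, $P^tA^t=Q^tB^t$, and $B^t\mathbf 1=\mathbf 1$. Then $P^tA^t\mathbf 1=Q^t\mathbf 1=P^t\mathbf 1$, so $A^t\mathbf 1=\mathbf 1$. Put $F^t=(B^t)^{-1}D$. Its rows sum to one, and

$$A^tF^t=(P^t)^{-1}Q^tD=U .$$

The starting model is interior, so all inequality constraints persist for small $t$.

Write $\dot A=AL$ and $\dot B=BR$, with $L$ lower and $R$ upper triangular. Differentiating $P^tA^t=Q^tB^t$ gives $PA(L-R)=-e_jz^\top$, so $L-R=-gz^\top$. This determines $L$ below the diagonal, and $L\mathbf 1=0$ determines the diagonal. ■

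**Proof of Proposition 2** Sufficiency follows from Lemma 1 and Proposition 1, because $|W_j|\le\min\{K,m+1\}$.

For necessity, take $z\ne0$ with $z^\top F=0$, supported on at most $m+1$ consecutive levels. Its entries sum to zero, so its first nonzero index $l$ is less than $K$. Put $j=\min\{l+r,K\}$. Then $j>l$ and $z$ is supported on $W_j$.

In Lemma 3, $Bg=Q^{-1}e_j$ has $j$th entry $1/Q_{jj}\ne0$. Since $B$ is upper triangular, $g_k\ne0$ for some $k\ge j$. Then $L_{kl}\ne0$, so $A^t$ is not constant. ■

### A.4. The Hard Instances

Reversing the levels and exchanging the agents swaps $(A,r,\alpha)$ with $(B,s,\beta)$. The construction below changes a diagonal entry of both $A$ and $B$. In lower bounds based on it, we may therefore assume $\beta\ge\alpha$.

Let $K\ge m+1$, and define

$$v_1=v_K=0,\qquad v_k=(-\beta)^{2-k}\quad(2\le k\le K-1),\qquad \delta=\frac{\alpha}{4(1+\alpha)} .$$

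**Lemma 4** *Let $\Lambda\ge1$ and $\beta\ge\alpha$. There are admissible pairs $(A^t,B^t)$, $0\le t\le\delta$, with the following properties.*

*(i) $A^t_{22}=(1-\delta)/(1+t)$ and $B^t_{11}=1-\delta/(1+t)$.*

*(ii) $A^t_K=\delta e_{K-1}+(1-\delta)e_K$ and $B^t_{K-1}=(1-\delta)e_{K-1}+\delta e_K$.*

*(iii) For any $F$, put $\Delta=F_2-F_1$ and $F^t=F+tv\Delta$. Then*

$$A^tF^t-A^0F=t\delta v_{K-1}\,e_K\Delta,\qquad B^tF^t-B^0F=t(1-\delta)v_{K-1}\,e_{K-1}\Delta .$$

**Proof** Write $\ell=r_\circ$, so that $K\ge\ell+2$. The hypotheses force $\beta\ge1$, and hence $|v_k|\le1$. They also give $\alpha\beta^\ell\ge1$. This is immediate if $\alpha\ge1$. If $\alpha<1$, then $\alpha^{s_\circ}\beta\le\alpha\beta^\ell$, so $\alpha\beta^\ell=\Lambda$.

Define the middle rows by

$$A^0_i=\frac{e_i+\beta^{-\ell}e_{i-\ell}}{1+\beta^{-\ell}}\quad(\ell+2\le i\le K-1),\qquad B^0_i=\frac{e_i+\beta e_{i+1}}{1+\beta}\quad(2\le i\le K-2).$$

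Their odds are $\beta^{-\ell}\le\alpha$ and $\beta$. Because $\ell$ is odd, all these rows annihilate $v$.

Define $A^0_K$ and $B^0_{K-1}$ by (ii). The remaining rows are $A^0_1=e_1$, $B^0_K=e_K$, and

$$B^0_1=(1-\delta)e_1+\delta e_2,\qquad A^0_2=\delta e_1+(1-\delta)e_2,$$
$$A^0_i=\delta e_1+\delta e_2+(1-2\delta)e_i\quad(3\le i\le\ell+1).$$

To obtain $(A^t,B^t)$, replace each row $\rho$ among $B^0_1,A^0_2,\dots,A^0_{\ell+1}$ by

$$\rho^t=\rho-\frac{t}{1+t}(\rho v)(e_2-e_1).$$

This moves mass at most $t\le\delta$ between two permitted entries, each of which is at least $\delta$. The off-diagonal mass stays at most $2\delta$. So the pair is admissible, and (i) holds.

Since $F^t_2-F^t_1=(1+t)\Delta$, each modified row satisfies $\rho^tF^t=\rho F$. Each unmodified row satisfies $\rho F^t=\rho F+t(\rho v)\Delta$. Among the unmodified rows, only the two in (ii) have $\rho v\ne0$. This gives (iii). ■

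### A.5. Proof for Theorem 1

**Sufficiency.** If $\Lambda<1$, apply Lemma 1 and Proposition 1.

Otherwise the model is $K$-rich, so $D=BF$ has rank $K$. Any model $(A',B',F')$ with the same observed laws satisfies

$$AB^{-1}D=U=A'B'^{-1}D .$$

Hence $AB^{-1}=A'B'^{-1}$, that is, $A^{-1}A'=B^{-1}B'$. This matrix is both lower and upper triangular and has row sums one, so it is the identity. The two models coincide.

**Sharpness when $K\ge m+1$ and $\Lambda<1$.** Let $F_k=\mathrm{Binomial}(m-1,k/(K+1))$, which is positive and $m$-rich. Its entries are polynomials in $k$ of degree at most $m-1$. Therefore $z^\top F=0$ for the finite-difference vector $z_l=(-1)^{l-1}\binom m{l-1}$, $1\le l\le m+1$.

This vector is supported on $W_j$ for $j=r+1$, and

$$\sum_{l<j}z_l=(-1)^{r-1}\binom{m-1}{r-1}\ne0 .$$

As $(A,B)\to(I,I)$, we have $P\to I$ and $g_j\to1$. Choose an interior model close enough that $g_j\ne0$. Lemma 3 gives $\dot A_{jj}=A_{jj}L_{jj}\ne0$. Nearby models on the curve remain $m$-rich and have a different $MR_j$.

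**Sharpness when $K\ge m+1$ and $\Lambda\ge1$.** Use Lemma 4. Choose linearly independent laws $F_1,\dots,F_{K-1}$ close to the uniform law on $K-1$ symbols, and set $F_K=F_{K-1}+\Delta$. Then $F$ is positive. Its only linear relation involves both $F_1$ and $F_K$, so it is $(K-1)$-rich. For small $t$, $F^t$ is also positive and $(K-1)$-rich.

Now $F^t_K-F^t_{K-1}=(1-tv_{K-1})\Delta$. Both discrepancies in Lemma 4(iii) can thus be cancelled by adding $O(t)$ multiples of $e_K-e_{K-1}$ to $A^t_K$ and $B^t_{K-1}$. By (ii), this preserves admissibility for small $t$. The two models have the same observed laws, and their rates differ by (i).

**Sharpness when $K\le m$.** Here $w^*=K$. If $K=2$, take $F_1=F_2$. If $K\ge3$, choose positive reaches $r'\le r$ and $s'\le s$ with $r'+s'=K-1$, and shrink both odds bounds below one. The first sharpness case gives the required pair within this smaller class. ■

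### A.6. Proof for Theorem 2

In this section, constants depend only on $r,s,\alpha,\beta$.

**Lemma 5** *Let $K\ge m+1$, and let $(A,B,F)$ and $(A',B',F')$ be models. For $J\subseteq[K]$, put*
$$\eta_J=\max_{i\in J}\max\{\|U_i-U'_i\|,\|D_i-D'_i\|\}.$$

*(a) Suppose $\Lambda<1$ and $\|z^\top F'\|\ge\sigma\|z\|$ for every $z$ supported on $m+1$ consecutive levels. Then $|A_{jj}-A'_{jj}|\le C\eta_J/\sigma$ for $J=[j-2m,j+2m]$.*

*(b) Suppose $\gamma\ge1$ and $\|z^\top F'\|\ge\sigma\|z\|$ for every $z$. Then $|A_{jj}-A'_{jj}|\le3K^{3/2}\gamma^K\eta_J/\sigma$ for $J=[K]$.*

**Proof of (a)** Build $P,Q,H_k$ from $(A,B)$. We first bound three groups of quantities:

- the norms of $P_i$ and $Q_i$ for $|i-j|\le m$;
- the norms of the pseudoinverses of $H_k$ for $k\in W_j$;
- the norm of $S_j^{-1}$.

For fixed $K$, Lemmas 1 and 2 show that these are continuous on the compact set of admissible pairs, and hence bounded. They depend only on the rows of $A$ and $B$ indexed by $J$, which are supported within distance $3m$ of $j$. Delete all more distant levels, and replace the remaining rows outside $J$ by the corresponding rows of the identity. This leaves the quantities unchanged and gives an admissible pair on at most $6m+1$ levels. The bounds are therefore uniform in $K$.

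Put $\varepsilon=\eta_J/\sigma$. We have

$$(PA'-QB')F'=P(U'-U)-Q(D'-D).$$

For $|i-j|\le m$, row $i$ on the right has norm $O(\eta_J)$. Row $i$ of $PA'-QB'$ is supported on $W_i$, so it has norm $O(\varepsilon)$.

For $k\in W_j$, we have $[k-s,k+r]\subseteq[j-m,j+m]$. Hence $\|H_k(A'e_k,B'e_k)\|=O(\varepsilon)$. By Lemma 2(ii), there are scalars $\lambda_k$ with

$$(A'e_k,B'e_k)=\lambda_k(Ae_k,Be_k)+O(\varepsilon).$$

Taking row sums of $S'_j$ gives $\mathbf 1=S_j\lambda+O(\varepsilon)$. Since $S_j\mathbf 1=\mathbf 1$, it follows that $\lambda=\mathbf 1+O(\varepsilon)$. In particular, $A'_{jj}=A_{jj}+O(\varepsilon)$.

**Proof of (b)** Let $h$ be the indicator vector of $[j,K]$. Choose $\phi$ with $F'\phi=h$ and $\|\phi\|\le\sqrt K/\sigma$. Put $x=F\phi-h$ and $\varepsilon=\sqrt K\eta_J/\sigma$.

For $i<j$, we have $A_ih=A'_ih=0$, so $|A_ix|=|(U_i-U'_i)\phi|\le\varepsilon$. Assumption 3 then gives

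$$|x_i|\le2\gamma\varepsilon+\gamma\max_{l<i}|x_l|,$$

where an empty maximum is zero. For $i\ge j$, we have $B_ih=B'_ih=1$, and the same bound holds with the maximum over $l>i$. Induction from the two ends gives $\|x\|_\infty\le2K\gamma^K\varepsilon$. Finally,

$$|A_{jj}-A'_{jj}|=|(U_j-U'_j)\phi-A_jx|\le3K\gamma^K\varepsilon .\qquad ■$$

**Upper bounds in Theorem 2.** Note that $\Lambda\ge1$ implies $\gamma\ge1$. Take $J$ as in the relevant part of Lemma 5. Fit a model that minimizes the largest distance between its laws and the empirical laws at the levels in $J$. A minimizer exists by compactness.

Let $\hat\eta$ be this largest distance for the true model. By (2), each sampled law is within $\Gamma-1$ of the corresponding row of $AF$ or $BF$. Each empirical law has mean squared error at most $1/n$. Hence

$$\mathbb E\hat\eta\le\sqrt{2|J|/n}+\Gamma-1 .$$

The fitted and true models satisfy $\eta_J\le2\hat\eta$. Apply Lemma 5 with the true model as the primed one, using $|J|\le4m+1$ in (a) and $|J|=K$ in (b). The error is also at most one, which gives both upper bounds.

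**A two-point reduction.** Consider two models in the class whose values of some $MR_j$ differ by $\zeta$. Suppose their observed laws agree except in at most two rows. Suppose also that each exceptional row satisfies, for some $k$ with $A'_{ik}>0$,

$$|U_{iy}-U'_{iy}|\le\varepsilon A'_{ik}F'_{ky}\quad\text{for all }y,\tag{3}$$

or the same condition with $D$ and $B$ in place of $U$ and $A$. We claim that $\varepsilon\le\xi/8$ implies $\mathcal R\ge3\zeta/8$.

If $n^{-1/2}\ge\xi/2$, sample both models without confounding. By (3), each exceptional row has $\chi^2$ divergence at most $\varepsilon^2$. The full samples have Kullback–Leibler divergence at most $2n\varepsilon^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Otherwise $\varepsilon\le(\Gamma-1)/4\le1-1/\Gamma$. In the primed model, change the anchor law in the cell $(X^*=k,X=i)$ of the relevant agent to $F'_k+(U_i-U'_i)/A'_{ik}$, or to its analogue for $D$. This is a probability vector satisfying (2). The observed laws then coincide.

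In both cases the total variation distance is at most $1/4$. The two expected absolute errors of any estimator therefore sum to at least $3\zeta/4$, which proves the claim.

In both constructions below, the anchor uses $K$ symbols. For $0<\tau\le1/2$, set

$$F_1=\tfrac{1+\tau}2e_1+\tfrac{1-\tau}2e_2,\qquad F_2=\tfrac{1-\tau}2e_1+\tfrac{1+\tau}2e_2 .$$

Their $2\times2$ block $G$ has singular values $1$ and $\tau$, and $\Delta=\tau(e_2-e_1)$.

**Lower bound when $\Lambda<1$ or $\gamma=1$.** Take $\tau=\sigma$ and $F_k=e_k$ for $k\ge3$. Compare $A=B=I$ with the model that differs only in $A'_2=te_1+(1-t)e_2$, where $t\le\delta$. Then $\zeta=t$, and (3) holds with $k=2$ and $\varepsilon=8t\sigma$. Choose $t=\min\{\delta,\xi/(64\sigma)\}$.

**Lower bound when $\Lambda\ge1$ and $\gamma>1$.** By the symmetry in Section A.4, assume $\gamma=\beta$. For $k\ge3$, set

$$F_k=(1-\pi_k)e_k+\tfrac{\pi_k}2(e_1+e_2),\qquad \pi_k=|v_k|/2\ \ (k<K),\qquad \pi_K=1/2 .$$

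Compare $(A^0,B^0,F)$ with $(A^t,B^t,F^t)$ from Lemma 4. Since $t\tau\le1/8$, the rows of $F^t$ are probability vectors.

We check the singular value condition. In block form,

$$F=\begin{pmatrix}G&0\\E&V\end{pmatrix},$$

where $V$ is diagonal with entries at least $1/2$. Because $\beta>1$, both $\|v\|$ and $\|E\|$ are bounded uniformly in $K$. Block inversion gives $\|F^{-1}\|\le C/\tau$. With $u=e_2-e_1$, we have $u^\top v=1$ and

$$F^t=(I+tvu^\top)F,\qquad (I+tvu^\top)^{-1}=I-\tfrac t{1+t}vu^\top .$$

Thus $\|(F^t)^{-1}\|\le C_1/\tau$ for all $t\in[0,\delta]$ and some $C_1\ge1$. Take $\tau=C_1\sigma$ and $\sigma_0=1/(2C_1)$. Both models then belong to the class.

By Lemma 4(iii), only $U_K$ and $D_{K-1}$ differ. They differ only at symbols 1 and 2, by at most $t\tau\beta^{3-K}$. Both rows give weight at least $\delta$ to $F^t_K=F_K$, which has mass $1/4$ at each of these symbols. So (3) holds with $k=K$ and

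$$\varepsilon=4t\tau\beta^{3-K}/\delta .$$

Choose $t=c'\min\{1,\beta^K\xi/\sigma\}$, with $c'$ small enough that $t\le\delta$ and $\varepsilon\le\xi/8$. By Lemma 4(i), a diagonal entry of each of $A$ and $B$ changes by at least $\delta t/2$. Hence $\zeta\ge\delta t/2$ in either orientation, and the two-point reduction gives the lower bound in (b). ■
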